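# The Exact Privacy Cost of Timing Many Rejection Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a differentially private mechanism is implemented by rejection sampling, an adversary may see the runtime as well as the sample. Awan and Rao bounded the privacy cost of one runtime in terms of a ratio $R$, and charged it on top of the cost of the sample. We ask what the runtimes really add when many samples are released. We find the exact worst-case $(\epsilon,\delta)$ curve of $N$ samples together with their runtimes, for every $N$, $R$ and $\epsilon$. The samplers may be adaptive, and the analyst may switch between them at any iteration. The optimal $\delta$ is $\mathbb E(1-e^{(\epsilon-M_N)/2})_+$, where $M_N$ is the maximum of an explicit random walk.

For the exponential mechanism, the two costs do not add. If the envelope constants are data-independent and the acceptance probabilities are at most $p^*$, then in the Gaussian limit the runtimes multiply the worst-case privacy parameter by exactly $(1-p^*)^{-1/2}$. If $p^*$ is as small as the sensitivity $\Delta$, then in the same regime all $N$ runtimes together raise $\epsilon$ by $O(\Delta)$, the order of a single query.

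## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what an adversary can learn about one individual from the answers to a sequence of queries. An adversary who submits the queries can also time the answers, and such measurements have been used to break DP systems (Haeberlen et al., 2011). A guarantee for an implementation must therefore cover the answers and the times jointly.

The exponential mechanism (McSherry and Talwar, 2007) asks for a sample from a density proportional to $\exp(g_D)$, where one individual changes $g_D$ by at most $\Delta$. Rejection sampling produces an exact sample, but its runtime depends on the integrating constant, and hence on the database $D$. Awan and Rao (2023) showed that this runtime generally violates pure DP. They gave an $(\epsilon,\delta)$ guarantee for it, and combined that guarantee with the one for the sample as if the two were separate mechanisms.

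However, the two worst cases cannot occur together. The sample is most revealing when $g_D$ rises by $\Delta$ on half of the probability mass and falls by $\Delta$ on the other half, which barely moves the integrating constant. The runtime is most revealing when $g_D$ rises by $\Delta$ everywhere, which does not move the distribution of the sample. This suggests the following question.

*Over a session that releases $N$ samples, how much do the $N$ runtimes add to the privacy cost?*

**Contributions** First, we prove an optimal composition theorem for timed rejection samplers. We extend the ratio $R$ of Awan and Rao so that it covers the sample as well as the runtime. Theorem 6 shows that the smallest $\delta$ valid for all sessions with $N$ acceptances and ratio $R$ is

$$\mathbb E\big(1-e^{(\epsilon-M_N)/2}\big)_+,\qquad M_N=\max_{1\le k\le N}\big\{(R-1)(E_1+\dots+E_k)-(k-1)\log R\big\},$$

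where the $E_i$ are independent standard exponential variables. This expectation is a finite sum of Poisson probabilities. The result is new even for $N=1$, where it gives an $(\epsilon,\delta)$ guarantee for adaptive rejection samplers that does not depend on the number of iterations.

Second, we answer the question for the exponential mechanism. With $\Delta=\mu/\sqrt N$, the samples alone have worst-case Gaussian privacy parameter $\mu$ in the limit. Charging separately for the runtimes cannot give less than $\sqrt2\,\mu$. For data-independent envelope constants, we show that the true value is $\mu/\sqrt{1-p^*}$ (Theorem 11), and that the runtimes increase $\epsilon$ by $O(\Delta+p^*)$ (Corollary 12). When acceptance probabilities are small, the same budget therefore pays for about twice as many queries as separate charging allows, with no change to the sampler. In contrast, tuning the envelope constant to the data can double the privacy parameter (Example 15).

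**Related work** The closest work is Awan and Rao (2023). Besides the results above, they give a criterion for the runtime of an adaptive sampler to satisfy pure DP, and they construct slower samplers whose runtime has a data-independent distribution. Ben Dov et al. (2023) and Ratliff and Vadhan (2024, 2025) study joint privacy of output and runtime for general programs. They obtain it by changing the program, for example by adding delays. The thresholding algorithm of Liu and Talwar (2019) is a rejection sampler, analyzed with its runtime hidden.

The strongest general tool we know that applies to our setting is the target-charging technique of Cohen and Lyu (2023), recently combined with privacy filters in arXiv:2612.17559. It would treat each iteration as a private call and charge about two calls per acceptance. No analysis that uses only the pure DP guarantee of each iteration can avoid this factor of two (Remark 13).

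Optimal composition goes back to Kairouz et al. (2015). Dong et al. (2020) express the adaptive composition of exponential mechanisms as a recursion for which no efficient solution is known, and Cesar and Rogers (2021) give concentrated DP bounds. We also use dynamic programming, but our recursion can be solved in closed form. Ding et al. (2020) found other side information, the gap between the top noisy scores, that selection mechanisms can release at no additional cost.

## 2 Background and notation

In this section we recall the privacy measures and the facts about rejection sampling that we use.

### 2.1 Differential privacy

For probability measures $P$ and $Q$ with privacy loss $Z=\log(dP/dQ)$, let

$$H_\epsilon(P,Q)=\sup_A\{P(A)-e^\epsilon Q(A)\}=1-\int\min\{dP,e^\epsilon dQ\}=\mathbb E_P(1-e^{\epsilon-Z})_+ .$$

A mechanism with output distributions $P_D$ is $(\epsilon,\delta)$-DP if $H_\epsilon(P_D,P_{D'})\le\delta$ for all adjacent $D,D'$.

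We write $\delta^G_\mu(\epsilon)=\mathbb E(1-e^{\epsilon-Z})_+$ when $Z\sim N(\mu^2/2,\mu^2)$. This is the curve of $\mu$-Gaussian DP (Dong et al., 2022). Its derivative in $\epsilon$ is continuous and strictly negative.

### 2.2 Exponential mechanism

The exponential mechanism samples from the density $\pi_D\propto\exp(g_D)$ with respect to a base measure $\nu$ on a space $\mathscr X$. It has sensitivity $\Delta$ if $|g_D-g_{D'}|\le\Delta$ for adjacent databases, and it is then $2\Delta$-DP.

### 2.3 Rejection sampling

Let $U_D$ be a proposal density with $\exp(g_D)\le c_DU_D$. We call $c_D$ the *envelope constant*. One iteration draws $X\sim U_D$ and accepts it with probability $\exp(g_D(X))/(c_DU_D(X))$. An accepted sample has density $\pi_D$, and the acceptance probability $p_D$ satisfies

$$p_D\,\pi_D=\exp(g_D)/c_D. \tag{1}$$

A *simple* sampler repeats the same iteration until it accepts. An *adaptive* sampler changes the envelope between iterations. Awan and Rao (2023, Section 3) show that the runtime of a simple sampler, by itself, is $(\epsilon,\delta)$-DP with

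$$\delta=(1-1/R)\,R^{-1/(R-1)}e^{-\epsilon/(R-1)},\qquad R=\sup_{D,D'\text{ adjacent}}\frac{\log(1-p_D)}{\log(1-p_{D'})}. \tag{2}$$

## 3 Privacy risk of a sequence of rejection samplers

In this section we find the exact cost of releasing $N$ samples and their runtimes.

**Assumption 1.** Runtime is measured in iterations. For every iteration, the adversary sees either the accepted sample or a symbol $\bot$ for rejection. Envelopes and rejected proposals are hidden.

**Definition 2 (Session).** An *$N$-session* is a sequence of iterations with outcomes in $\mathscr X\cup\{\bot\}$. It stops at the $N$th acceptance, or earlier by a rule that depends only on the outcomes. Its *transcript* is the list of outcomes.

Given the history of earlier outcomes, an iteration accepts with some probability $p_D\in(0,1)$, and the accepted sample has some density $\pi_D$. Both may depend on the history. Put $\lambda_D=-\log(1-p_D)$. The session has *ratio* $R>1$ if, for every history and all adjacent $D,D'$,

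$$\lambda_D\,\pi_D\le R\,\lambda_{D'}\,\pi_{D'}. \tag{3}$$

If only runtimes are released, we take $\mathscr X$ to be a single point, and (3) is the condition defining $R$ in (2). A session may also use data-independent randomness, such as the analyst's coins. We then impose our hypotheses conditionally on that randomness, and the bounds follow by averaging.

Fix $R>1$, and let $\eta=\log R$ and $a=\eta/(R-1)\in(0,1)$. With $E_1,E_2,\dots$ independent $\mathrm{Exp}(1)$ variables, define

$$Y_k=(R-1)(E_1+\dots+E_k)-(k-1)\eta,\qquad M_n=\max_{1\le k\le n}Y_k,\qquad M_0=0.$$

For $w\ge0$, let $F_n(w)=\mathbb P(M_n>w)$ and

$$\delta_n(w)=\mathbb E\big(1-e^{(w-M_n)/2}\big)_+=\frac12\int_0^\infty e^{-s/2}F_n(w+s)\,ds. \tag{4}$$

In particular, $F_0=\delta_0=0$. Lemma 3 collects the identities we need. It rests on the queueing recursion of Lindley (1952), and (7) is a classical busy-period formula (see Tanner, 1961).

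**Lemma 3.** *For $w\ge0$,*

$$\delta_n(w)-2\delta_n'(w)=F_n(w)\qquad(n\ge0), \tag{5}$$

$$\delta_n(w)+(R-1)\delta_n'(w)=\delta_{n-1}(w+\eta)\qquad(n\ge1). \tag{6}$$

*Let $\kappa_k=F_{k+1}-F_k$ and $t=w/(R-1)$. Then $1-F_n=\sum_{k\ge n}\kappa_k$, and*

$$\kappa_k(w)=\frac{t\,(t+ka)^{k-1}}{k!}\,e^{-(t+ka)}, \tag{7}$$

*where the right side is read as $e^{-t}$ when $k=0$.*

*Proof.* Write the integral in (4) as $\frac12\int_w^\infty e^{(w-s)/2}F_n(s)\,ds$ and differentiate to get (5).

For $n\ge1$, the variable $M_n$ has the distribution of $(R-1)E+(M_{n-1}-\eta)_+$, where $E\sim\mathrm{Exp}(1)$ is independent of $M_{n-1}$. Differentiating this convolution gives

$$F_n(w)+(R-1)F_n'(w)=F_{n-1}(w+\eta),\qquad F_n(0)=1.$$

Averaging as in (4) gives (6).

Taking differences in $n$ gives $\kappa_0(w)=e^{-t}$ and, for $k\ge1$,

$$\kappa_k(w)+(R-1)\kappa_k'(w)=\kappa_{k-1}(w+\eta),\qquad \kappa_k(0)=0.$$

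These equations determine the $\kappa_k$. They are solved by (7), because applying $1+\partial_t$ to its right side gives $(t+a)(t+ka)^{k-2}e^{-(t+ka)}/(k-1)!$. Finally, the walk $Y_k$ has drift $R-1-\eta>0$, so $F_n(w)\to1$. This gives the series for $1-F_n$. ∎

Our candidate for the value function of the adversary's problem is

$$B_n(u,v)=\mathbb E\min\big\{u,\ v,\ \sqrt{uv}\,e^{-M_n/2}\big\},\qquad u,v\ge0.$$

Here $u$ and $v$ are the weights of the two databases in a testing problem, and $n$ is the number of acceptances that remain. The function $B_n$ is symmetric, nondecreasing, concave and homogeneous of degree one. Also $B_n\le B_0=\min$.

For $0<u\le v$ and $w=\log(v/u)$, we have

$$B_n=u\,(1-\delta_n(w)),\qquad \partial_1B_n=1-\delta_n(w)+\delta_n'(w),\qquad \partial_2B_n=-e^{-w}\delta_n'(w). \tag{8}$$

When $n\ge1$, the two partial derivatives agree at $w=0$, by (5) and $F_n(0)=1$. By symmetry, $B_n$ is then continuously differentiable on $(0,\infty)^2$.

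The next lemma is the main step. It says that the adversary does best when acceptance is as fast as possible under the database that currently has the larger weight.

**Lemma 4.** *Let $n\ge1$ and $u,v>0$. If $r,r'\ge0$ satisfy $r\le Rr'$ and $r'\le Rr$, then*

$$ru\,\partial_1B_n(u,v)+r'v\,\partial_2B_n(u,v)\le B_{n-1}(ru,r'v). \tag{9}$$

*Equality holds if $u\le v$ and $(r,r')=(1,R)$, or if $u\ge v$ and $(r,r')=(R,1)$.*

*Proof.* By symmetry and homogeneity, take $(u,v)=(1,e^w)$ with $w\ge0$. The left side of (9) is linear in $(r,r')$, and the right side is concave and homogeneous. It is therefore enough to treat $(r,r')=(1,R)$ and $(r,r')=(R,1)$.

For $(1,R)$, the left side is $1-\delta_n(w)-(R-1)\delta_n'(w)$ and the right side is $1-\delta_{n-1}(w+\eta)$. They are equal by (6).

For $(R,1)$, equations (6) and (8) show that the right side minus the left side is

$$G_n(w)=B_{n-1}(R,e^w)-R+(R+1)\delta_n(w)-\delta_{n-1}(w+\eta).$$

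The equality just proved and the symmetry of $B_n$ and $B_{n-1}$ give $G_n(0)=0$. We show that $G_n\ge0$ on two ranges.

*The range $0\le w\le\eta$.* Here $B_{n-1}(R,e^w)=e^w(1-\delta_{n-1}(\eta-w))$. Applying (5) to each term gives

$$
\begin{aligned}
2G_n'(w)-G_n(w)&=(R+1)\big(1-F_n(w)\big)-\big(1-F_{n-1}(w+\eta)\big)+e^w\big(1-F_{n-1}(\eta-w)\big)\\
&=\sum_{k\ge n}\Big[(R+1)\kappa_k(w)-\kappa_{k-1}(w+\eta)+e^w\kappa_{k-1}(\eta-w)\Big].
\end{aligned}
$$

We claim that every summand is nonnegative. Write $w=\theta\eta$ with $0<\theta<1$, so that $t=a\theta$. Set

$$\sigma=(R+1)a=\eta+2a=\eta\coth(\eta/2)\ge2.$$

By (7), the $k$th summand is the positive number $a^{k-1}(k+\theta)^{k-2}e^{-a(k+\theta)}/k!$ times

$$\sigma\theta(k+\theta)-k(1+\theta)+k(1-\theta)\,e^{\sigma\theta}\Big(\frac{k-\theta}{k+\theta}\Big)^{k-2}. \tag{10}$$

We have $(k-2)\log\frac{k+\theta}{k-\theta}\le2\theta$. This is clear for $k\le2$, and for $k>2$ it follows from $\log\frac{k+\theta}{k-\theta}\le\frac{2\theta}{k-\theta}$. The last term of (10) is therefore at least $k(1-\theta)$. So (10) is at least $(\sigma-2)k\theta\ge0$, which proves the claim.

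Thus $e^{-w/2}G_n(w)$ is nondecreasing on $[0,\eta]$. Since $G_n(0)=0$, we get $G_n\ge0$ on this interval for every $n\ge1$.

*The range $w\ge\eta$.* Here

$$G_n(w)=(R+1)\delta_n(w)-\delta_{n-1}(w+\eta)-R\,\delta_{n-1}(w-\eta).$$

This is nonnegative for $n=1$. For $n\ge2$, applying (6) to each term gives

$$G_n(w)+(R-1)G_n'(w)=G_{n-1}(w+\eta),$$

which is nonnegative by induction. So $e^{w/(R-1)}G_n(w)$ is nondecreasing on $[\eta,\infty)$. Since $G_n(\eta)\ge0$, the proof is complete. ∎

Lemma 4 is a statement about infinitesimal steps. Concavity extends it to a whole iteration, whatever the acceptance probability.

**Lemma 5.** *Consider an iteration satisfying (3), with parameters $(p,\pi,\lambda)$ under $D$ and $(p',\pi',\lambda')$ under an adjacent $D'$. For $n\ge1$ and $u,v>0$,*

$$B_n(u,v)\le B_n\big(u(1-p),\,v(1-p')\big)+\int B_{n-1}\big(up\,\pi,\ vp'\pi'\big)\,d\nu. \tag{11}$$

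*Proof.* Let $u_s=ue^{-\lambda s}$ and $v_s=ve^{-\lambda's}$, so that $(u_1,v_1)=(u(1-p),v(1-p'))$. Since $\pi$ and $\pi'$ integrate to one,

$$
\begin{aligned}
B_n(u,v)-B_n(u_1,v_1)&=\int_0^1\!\!\int\big[\lambda\pi\,u_s\,\partial_1B_n(u_s,v_s)+\lambda'\pi'\,v_s\,\partial_2B_n(u_s,v_s)\big]\,d\nu\,ds\\
&\le\int\!\!\int_0^1B_{n-1}\big(\lambda\pi u_s,\ \lambda'\pi'v_s\big)\,ds\,d\nu .
\end{aligned}
$$

The inequality is Lemma 4 with $(r,r')=(\lambda\pi(x),\lambda'\pi'(x))$. Now apply Jensen's inequality to the integral over $s$, using $\int_0^1\lambda u_s\,ds=up$ and $\int_0^1\lambda'v_s\,ds=vp'$. ∎

**Theorem 6.** *Let $N\ge1$, $R>1$ and $\epsilon\ge0$, and let $\delta_N$ be as in (4).*

1. *The transcript of every $N$-session with ratio $R$ is $(\epsilon,\delta_N(\epsilon))$-DP.*
2. *For every $\delta<\delta_N(\epsilon)$, some $N$-session with ratio $R$ is not $(\epsilon,\delta)$-DP. This session releases only runtimes.*

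*Proof.* Fix adjacent databases, and let $P$ and $Q$ be the two distributions of the transcript. Let $P_m$ and $Q_m$ be the distributions of the history after $m$ iterations, where a session that has stopped keeps its final history. For a history $h$, write $P(h)$ and $Q(h)$ for its densities, and let $n(h)$ be $N$ minus its number of acceptances. Define

$$S_m=\int B_{n(h)}\big(P(h),\,e^\epsilon Q(h)\big)\,dh,$$

where the integral is over the histories after $m$ iterations.

By (3), $P(h)$ and $Q(h)$ vanish together. Applying Lemma 5 at each unfinished history shows that $S_m$ is nondecreasing. Since $B_n\le\min$,

$$1-\delta_N(\epsilon)=B_N(1,e^\epsilon)=S_0\le S_m\le1-H_\epsilon(P_m,Q_m).$$

Every event can be approximated in $(P+Q)$-measure by events that depend on finitely many iterations. Hence $H_\epsilon(P,Q)\le\delta_N(\epsilon)$, which is part 1.

For part 2, take two databases, let $\mathscr X$ be a point, and fix $\tau>0$. At a history $h$, put $(u,v)=(P(h),e^\epsilon Q(h))$, which is a function of $h$ alone. Let the next iteration have

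$$(\lambda,\lambda')=(\tau,R\tau)\ \text{ if }u\le v,\qquad(\lambda,\lambda')=(R\tau,\tau)\ \text{ if }u>v,$$

and continue until the $N$th acceptance. This session has ratio $R$.

We bound the slack in (11) when $u\le v$, the other case being symmetric. By monotonicity and the equality case of Lemma 4,

$$B_{n-1}(up,vp')\le\tau B_{n-1}(u,Rv)=\tau\big[u\,\partial_1B_n(u,v)+Rv\,\partial_2B_n(u,v)\big].$$

On the other hand, $B_n(u,v)-B_n(u_1,v_1)$ is $\tau$ times the average over $s\in[0,1]$ of the same bracket evaluated at $(u_s,v_s)$.

By (5) and (8), the partial derivatives of $B_n$ are continuous functions of $\log(v/u)$ with finite limits at $\pm\infty$. So they are bounded and uniformly continuous in that variable. The slack is therefore at most $\tau\,\omega(\tau)(u+v)$, where $\omega$ depends only on $N$ and $R$, and $\omega(\tau)\to0$ as $\tau\to0$.

The sum of $u+v$ over all unfinished histories is $\mathbb E_PT+e^\epsilon\,\mathbb E_QT$, where $T$ is the total number of iterations. Both expectations are at most $N/(1-e^{-\tau})$. The session ends almost surely, and it ends with $n(h)=0$. Therefore

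$$1-H_\epsilon(P,Q)\le\lim_mS_m\le1-\delta_N(\epsilon)+\omega(\tau)\,\frac{(1+e^\epsilon)N\tau}{1-e^{-\tau}}.$$

The last term tends to zero with $\tau$. ∎

**Corollary 7.** *Let $m_k=(\epsilon+k\log R)/(R-1)$, and read $m_0/m_0$ as $1$. Then*

$$\delta_N(\epsilon)=\frac{R-1}{R+1}\sum_{0\le j\le k<N}\Big(\frac2{R+1}\Big)^{j}\,\frac{m_j}{m_k}\cdot\frac{e^{-m_k}m_k^{k-j}}{(k-j)!}.$$

*In particular, $\delta_1(\epsilon)=\frac{R-1}{R+1}\,e^{-\epsilon/(R-1)}$.*

*Proof.* Write $\mathrm{Po}(i;m)$ for the Poisson probability of $i$ with mean $m$. By (7), with $z=s/(R-1)$,

$$\kappa_k(\epsilon+s)=\mathrm{Po}(k;m_k+z)-a\,\mathrm{Po}(k-1;m_k+z).$$

Split a Poisson variable with mean $m_k+z$ into independent parts with means $m_k$ and $z$. When $s$ has density $\frac12e^{-s/2}$, the second part equals $j$ with probability $\frac{R-1}{R+1}(\frac2{R+1})^j$. Also,

$$\mathrm{Po}(k-j;m_k)-a\,\mathrm{Po}(k-j-1;m_k)=\frac{m_j}{m_k}\,\mathrm{Po}(k-j;m_k).$$

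Substituting $F_N=\sum_{k<N}\kappa_k$ into (4) gives the result. ∎

The curve $\delta_1$ has the same exponent as (2). Their ratio is $R^{R/(R-1)}/(R+1)$, which tends to $e/2$ as $R\to1$. So at a given $R$, allowing adaptive envelopes and releasing the sample cost little beyond the runtime of a simple sampler. Table 1 gives some values.

| | $\delta=10^{-2}$ | $\delta=10^{-4}$ | $\delta=10^{-6}$ |
|---|---|---|---|
| $R=2$, runtime of a simple sampler, by (2) | 3.22 | 7.82 | 12.43 |
| $R=2$, sample and runtime of any 1-session | 3.51 | 8.11 | 12.72 |
| $R=1.1$, runtime of a simple sampler, by (2) | 0.13 | 0.59 | 1.05 |
| $R=1.1$, sample and runtime of any 1-session | 0.16 | 0.62 | 1.08 |

*Table 1: The value of $\epsilon$ for one acceptance.*

A similar comparison holds for all $N$. For real $\epsilon$, let

$$\delta_N^{\rm simple}(\epsilon)=\mathbb E\big(1-e^{\epsilon-(Y_N-\eta)}\big)_+ .$$

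The variable $Y_N-\eta$ is the privacy loss of $N$ independent $\mathrm{Exp}(1)$ variables against $N$ exponential variables with rate $R$. So $\delta_N^{\rm simple}$ describes $N$ runtimes of one simple sampler in the limit of small acceptance probabilities.

**Proposition 8.** *For all $N\ge1$ and $\epsilon\ge0$,*

$$\delta_N^{\rm simple}(\epsilon)\le\delta_N(\epsilon)\le\frac{R+1}2\,\delta_N^{\rm simple}(\epsilon-\log R).$$

*Proof.* Dividing the exponential variables by $\tau$ and rounding up gives the runtimes of a simple sampler with $(\lambda,\lambda')=(\tau,R\tau)$. As $\tau=2^{-j}\to0$, these generate the full $\sigma$-field. The lower bound then follows from Theorem 6.

For the upper bound, we first show that for every $k\ge0$,

$$\mathbb P(Y_{k+1}\le0)\le R\;\mathbb E\big[e^{-Y_{k+1}};\,Y_{k+1}>0\big]. \tag{12}$$

This is trivial for $k=0$. For $k\ge1$, writing out the gamma density and rescaling turns (12) into

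$$\int_0^a(ze^{-z})^k\,dz\le\int_{Ra}^\infty(ze^{-z})^k\,dz .$$

For $z\in(0,1)$, let $z^*>1$ solve $z^*e^{-z^*}=ze^{-z}$. Then $a^*=Ra$ and $|dz^*/dz|=(1/z-1)/(1-1/z^*)$. With $\rho=z^*/z$ we have $z=\log\rho/(\rho-1)$, and so $1/z+1/z^*=(\rho-1/\rho)/\log\rho\ge2$. Hence $|dz^*/dz|\ge1$, and the change of variables $z\mapsto z^*$ proves (12).

Now fix $w\ge0$, and condition on $j\le N$ being the first index with $Y_j>w$. By the memoryless property, $Y_N-w$ is then distributed as $Y_{N-j+1}$. Applying (12) and summing over $j$ gives

$$F_N(w)\le\mathbb E\big[1+Re^{w-Y_N};\,Y_N>w\big].$$

Substitute this into (4), and put $V=e^{(\epsilon-Y_N)/2}$. We get

$$\delta_N(\epsilon)\le\mathbb E\big[(1-V)(1+RV);\,V<1\big]\le\frac{R+1}2\,\mathbb E(1-V^2)_+ ,$$

which is the upper bound. ∎

**Remark 9 (Parallel samplers).** A race between several samplers is a function of a session in which their iterations are taken in turn, with ties broken in that order. So Theorem 6 covers races between samplers with different targets, as well as timeouts and restarts. Only acceptances are counted. This extends the observation of Awan and Rao (2023) that racing copies of one simple sampler leaves $R$ unchanged.

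## 4 Additional privacy cost of the runtimes

In this section we compare the cost of a transcript with the cost of its samples. We say that a session has *sensitivity $\Delta$ and acceptance bound $p^*<1$* if, for every history and all adjacent $D,D'$,

$$p_D\pi_D\le e^\Delta p_{D'}\pi_{D'}\qquad\text{and}\qquad p_D\le p^*.$$

By (1), the first condition holds whenever the targets are exponential mechanisms of sensitivity $\Delta$ and the envelope constants do not depend on $D$. The second can be enforced by dividing the envelope constants by $p^*$.

**Lemma 10.** *A session with sensitivity $\Delta$ and acceptance bound $p^*$ has ratio*

$$R=\frac{\log(1-p^*)}{\log(1-e^{-\Delta}p^*)}\le e^{\Delta/(1-p^*)}.$$

*Proof.* Let $\psi(p)=-\log(1-p)/p=\sum_{k\ge0}p^k/(k+1)$, so that $\lambda_D\pi_D=\psi(p_D)\,p_D\pi_D$. The coefficients are positive, so $\log\psi(e^s)$ is increasing and convex in $s$. Since $p_{D'}\ge e^{-\Delta}p_D$,

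$$\frac{\psi(p_D)}{\psi(p_{D'})}\le\frac{\psi(p_D)}{\psi(e^{-\Delta}p_D)}\le\frac{\psi(p^*)}{\psi(e^{-\Delta}p^*)}=e^{-\Delta}R.$$

This gives (3). For the bound on $R$, the derivative of $\log(-\log(1-p))$ with respect to $\log p$ is $1/((1-p)\psi(p))\le1/(1-p)$. ∎

This is the value of $R$ that the runtime alone requires when $p_D=p^*$ and $p_{D'}=e^{-\Delta}p^*$. Including the sample has not increased it.

Lemma 10 and Theorem 6 give a guarantee for every $N$. The next theorem finds the sharp dependence on $p^*$ in the limit of many queries. Its proof is a Lindeberg-type argument in which time is counted in acceptances.

**Theorem 11.** *Fix $\mu>0$, $p^*\in(0,1)$ and $\epsilon\ge0$. Let $\delta^*_N$ be the smallest $\delta$ such that every $N$-session with sensitivity $\Delta=\mu/\sqrt N$ and acceptance bound $p^*$ is $(\epsilon,\delta)$-DP. Then*

$$\lim_{N\to\infty}\delta_N^*=\delta^G_{\mu/\sqrt{1-p^*}}(\epsilon).$$

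*Proof.* Let $\phi(z)=(1-e^{\epsilon-z})_+$ and $\Psi(z,t)=\mathbb E\,\phi(z+t/2+\sqrt t\,W)$, where $W\sim N(0,1)$. In the sense of distributions, $\phi'+\phi''$ is the unit mass at $\epsilon$. Hence

$$\Psi_t=\tfrac12(\Psi_z+\Psi_{zz})\ge0.$$

Since $\phi$ is 1-Lipschitz, it follows that $\phi\le\Psi(\cdot,t)\le\phi+t/2+\sqrt t$.

Fix $t_0>0$. Every partial derivative of $\Psi$ is bounded on $\{t\ge t_0\}$. Below, $N$ is large and the implied constants depend only on $t_0$ and $p^*$. Put $b=\Delta^2/(1-p^*)$.

Consider one iteration, with acceptance probabilities $p$ under $D$ and $p'$ under $D'$, and let $\xi$ be its privacy loss. On acceptance, $|\xi|\le\Delta$. On rejection,

$$\xi=-\log\Big(1+\frac{p-p'}{1-p}\Big),\qquad|p-p'|\le p(e^\Delta-1).$$

So under $D$, conditionally on the history, $\mathbb E|\xi|^3=O(p\Delta^3)$ and

$$\mathbb E\xi^2\le p\Delta^2+\frac{p^2\Delta^2}{1-p}+O(p\Delta^3)\le pb+O(p\Delta^3). \tag{13}$$

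Also $\mathbb Ee^{-\xi}=1$, which gives $\mathbb E\xi=\frac12\mathbb E\xi^2+O(p\Delta^3)$.

Let $Z_m$ be the privacy loss after $m$ iterations, and let $n_m$ be the number of acceptances that remain. By Taylor's theorem, the conditional mean of the next increment of $\Psi(Z_m,t_0+bn_m)$ is

$$\Psi_z\,\mathbb E\xi+\tfrac12\Psi_{zz}\,\mathbb E\xi^2-pb\,\Psi_t+O(p\Delta^3)=\Psi_t\,(\mathbb E\xi^2-pb)+O(p\Delta^3). \tag{14}$$

By (13), this is at most $O(p\Delta^3)$. The expected sum of $p$ over all iterations is the expected number of acceptances, which is at most $N$. Therefore, for every $m$,

$$\mathbb E\phi(Z_m)\le\mathbb E\Psi(Z_m,t_0+bn_m)\le\Psi\Big(0,\ t_0+\frac{\mu^2}{1-p^*}\Big)+O(N\Delta^3).$$

This passes to the whole transcript as in Theorem 6. Letting $N\to\infty$ and then $t_0\to0$ gives the upper bound on the limit.

For the lower bound, take a simple sampler on one point with $p=p^*$ and $p'=e^{-\Delta}p^*$, and run it until $N$ acceptances. Then $\mathbb E\xi^2=pb+O(p\Delta^3)$, so (14) is $O(p\Delta^3)$ in absolute value. By bounded convergence, the final privacy loss $Z$ satisfies

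$$\mathbb E\Psi(Z,t_0)=\Psi(0,t_0+bN)+O(N\Delta^3).$$

Use $\phi\ge\Psi(\cdot,t_0)-t_0/2-\sqrt{t_0}$, and take the same two limits. ∎

For small $p^*$, the exact formula gives a finer statement: the cost of the runtimes does not accumulate over the session.

**Corollary 12.** *Fix $\mu>0$ and $0<\delta<\delta^G_\mu(0)$, and let $\Delta=\mu/\sqrt N$. Define two values of $\epsilon$ at this $\delta$:*

- *$\epsilon^{\rm timed}$ is the smallest value valid for all $N$-sessions with sensitivity $\Delta$ and acceptance bound $p^*$;*
- *$\epsilon^{\rm untimed}$ is the smallest value valid for $N$ independent draws from any exponential mechanism of sensitivity $\Delta$, with no runtimes released.*

*There are constants $c,C>0$, depending only on $\mu$ and $\delta$, such that whenever $\Delta+p^*\le c$,*

$$\epsilon^{\rm timed}\le\epsilon^{\rm untimed}+C(\Delta+p^*).$$

*Proof.* Let $\epsilon_0>0$ solve $\delta^G_\mu(\epsilon_0)=\delta$. By Lemma 10, we may take $R=e^{\Delta/(1-p^*)}$. Then $Y_N$ has mean $\mu^2/2+O(\Delta+p^*)$ and standard deviation $\mu+O(\Delta+p^*)$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(\Delta+p^*)$ of that of $N(\mu^2/2,\mu^2)$.

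The function $z\mapsto(1-e^{\epsilon-z})_+$ has total variation one. So Proposition 8 gives $\delta_N(\epsilon)\le\delta^G_\mu(\epsilon)+O(\Delta+p^*)$, uniformly in $\epsilon\ge0$. Since $\delta^G_\mu$ has a negative derivative at $\epsilon_0$, Theorem 6 gives $\epsilon^{\rm timed}\le\epsilon_0+O(\Delta+p^*)$.

Next, take two points with counting measure, and let $g_D=(\Delta,0)$ and $g_{D'}=(0,\Delta)$. The privacy loss of $N$ draws is a sum of $N$ independent terms $\pm\Delta$, each with mean $\Delta\tanh(\Delta/2)$. By the same argument, its curve is $\delta^G_\mu(\epsilon)+O(\Delta)$. Hence $\epsilon^{\rm untimed}\ge\epsilon_0-O(\Delta)$. ∎

The two-point example shows that the samples alone have limiting parameter at least $\mu$. It is also at most $\mu$, because enlarging the envelope constants sends $p^*$ to zero in Theorem 11 without changing the samples. So $(1-p^*)^{-1/2}$ is exactly the factor due to timing.

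**Remark 13 (Comparison with earlier bounds).** Composing a guarantee for the sample with a guarantee for the runtime, as in Awan and Rao (2023), must cover the two-point example and the constant-shift example at once. Their privacy losses are independent, and each has limiting variance at least $\mu^2$. That method therefore cannot certify less than $\sqrt2\,\mu$, however small $p^*$ is.

When $p^*\le1/2$, each iteration is $\Delta$-DP, because $(1-p')/(1-p)\le2-e^{-\Delta}\le e^\Delta$. So target charging applies. However, a bound that uses only this fact must cover $p^*=1/2$, where Theorem 11 gives $\sqrt2\,\mu$. Theorem 11 improves on both methods for every $p^*<1/2$.

## 5 Application to exponential mechanism sampling

In this section we apply the results to three kinds of samplers considered by Awan and Rao (2023). What matters is how the envelope constant depends on the data.

**Example 14 (KNG mechanism).** The $K$-norm gradient mechanism (Reimherr and Awan, 2019) uses $g_D=-\|\nabla f_D\|_2$ on $\mathbb R^d$, where $\|\nabla f_D-\nabla f_{D'}\|_2\le\Delta$ for adjacent databases. If $f_D$ is $\alpha$-strongly convex with minimizer $x_D^*$, then $\exp(g_D(x))\le\exp(-\alpha\|x-x_D^*\|_2)$ (Awan and Rao, 2023, Section 5.2).

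This envelope depends on $D$, but its integral does not. The sessions therefore have sensitivity $\Delta$, and all of Section 4 applies once an acceptance bound is fixed. No squeeze function or smoothness bound is needed. As in Assumption 1, the time taken to find $x_D^*$ is not counted.

**Example 15 (Envelopes tuned to the data).** Suppose that $c_D$ is the smallest valid constant over a fixed family of proposals. Then $c_D\le e^\Delta c_{D'}$, so by (1) the sessions have sensitivity $2\Delta$.

This doubling can occur. Let $\mathscr X=\{0,1\}$, and let both $\nu$ and the proposal distribution have masses $(1-\theta,\theta)$. For $p\in(0,1)$, take $g_D=(\log p,\,0)$ and $g_{D'}=(\log p-\Delta,\,\Delta)$. Then $c_D=1$ and $c_{D'}=e^\Delta$. As $\theta\to0$, the acceptance probabilities tend to $p$ and $e^{-2\Delta}p$. This is the extremal example of Theorem 11 with $2\Delta$ in place of $\Delta$. So tuning the envelope can raise the limiting parameter to $2\mu$ even when acceptance is rare.

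**Example 16 (Adaptive sampler for log-Hölder densities).** Suppose that every $g_D$ is Hölder on a bounded set, with common parameters. Choose a growing set of design points without looking at the data. Let $\hat g_D(x)$ be the value of $g_D$ at the design point nearest to $x$, and let $\hat r$ be the resulting Hölder bound on $|g_D-\hat g_D|$, as in Awan and Rao (2023, Section 4.4).

Use the envelope $\exp(\hat g_D+\hat r)/p^*$, and publish each sample as soon as it is accepted. Since $|\hat g_D-\hat g_{D'}|\le\Delta$, the session has sensitivity $2\Delta$ and acceptance bound $p^*$. By Theorem 6, its $N$ samples and runtimes are $(\epsilon,\delta_N(\epsilon))$-DP with

$$R=\frac{\log(1-p^*)}{\log(1-e^{-2\Delta}p^*)}.$$

The guarantee does not depend on the dimension or on the number of updates. The acceptance probabilities of adjacent databases need not approach each other.

## 6 Discussion

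We determined the exact worst-case privacy curve of $N$ timed rejection samplers with ratio $R$. For the exponential mechanism with data-independent envelope constants, the runtimes inflate the limiting Gaussian parameter by $(1-p^*)^{-1/2}$. A low acceptance rate therefore makes the timing channel nearly free in the worst-case accounting.

This is a comparison between guarantees at a given sensitivity. A particular mechanism may have samples that are more private than its sensitivity suggests, and then its runtime can still matter. The failure of pure DP shown by Awan and Rao also remains.

Two questions are left open. First, the extremal session in Theorem 6 changes its acceptance rates between iterations. If each query must be a simple sampler run to completion, Proposition 8 locates the optimal curve up to a shift of $\log R$ and a factor of $(R+1)/2$, but we do not know it exactly. Second, many adaptive samplers refine the envelope at rejected proposals. Theorem 6 applies to them whenever (3) holds conditionally on the visible history, but we have not verified that condition for such update rules.

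## References

*Adaptive target-charging with privacy filters and individual accounting.* arXiv:2612.17559, 2026.

J. Awan and V. Rao. Privacy-aware rejection sampling. *Journal of Machine Learning Research*, 24(74):1–32, 2023. Section numbers refer to arXiv:2108.00965.

Y. Ben Dov, L. David, M. Naor, and E. Tzalik. Resistance to timing attacks for sampling and privacy preserving schemes. In *Foundations of Responsible Computing*, 2023.

M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In *Algorithmic Learning Theory*, 2021.

E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.

Z. Ding, Y. Wang, Y. Xiao, G. Wang, D. Zhang, and D. Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592, 2020.

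J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2020.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society Series B*, 84(1):3–37, 2022.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

A. Haeberlen, B. C. Pierce, and A. Narayan. Differential privacy under fire. In *USENIX Security Symposium*, 2011.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *International Conference on Machine Learning*, 2015.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

J. Liu and K. Talwar. Private selection from private candidates. In *ACM Symposium on Theory of Computing*, 2019.

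F. McSherry and K. Talwar. Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, 2007.

Z. Ratliff and S. Vadhan. A framework for differential privacy against timing attacks. arXiv:2409.05623, 2024.

Z. Ratliff and S. Vadhan. Securing unbounded differential privacy against timing attacks. arXiv:2506.07868, 2025.

M. Reimherr and J. Awan. KNG: The K-norm gradient mechanism. In *Advances in Neural Information Processing Systems*, 2019.

J. C. Tanner. A derivation of the Borel distribution. *Biometrika*, 48:222–224, 1961.
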